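# The Price of an Unknown Bandwidth in Partition Structures for Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the storage needed to evaluate the Epanechnikov estimate in $R^d$ exactly in expected time $t$. The bandwidth is either known at setup, or is supplied with each evaluation as a scalar or a matrix within a factor of two of a nominal value $h\to0$. The dimension $d\ge2$ is fixed, $N=nh^d\ge(\log n)^{2d}$, and the data are drawn from a bounded density of bounded support that is bounded away from zero on some cube.

For every $1\le t\le N^{1-1/d}$ we give a bucket structure whose storage is optimal, up to logarithmic factors, among structures that split the data in the window into stored convex groups. For such structures, and to this accuracy, knowing the bandwidth saves nothing when $t\ge N^{(d-1)/(d+1)}$. Below that point an unknown scalar multiplies the storage by $N/t^{(d+1)/(d-1)}$, and an unknown matrix brings two further changes of exponent. For nonconvex groups the lower bound loses a fixed power of $t$. It does not cover subtraction of groups.

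**Index Terms**—Bandwidth, data structure, density estimation, expected time, lower bounds, range searching.

## I. Introduction

Given data $X_1,\dots,X_n$ in $R^d$, the Epanechnikov estimate with bandwidth matrix $hA^{-1/2}$ is

$$f_n(x,A)=\frac{c_d\sqrt{\det A}}{nh^d}\sum_{i=1}^n\left(1-\frac{(X_i-x)^TA(X_i-x)}{h^2}\right)_+ .$$

Devroye and Machell [10] call a data structure for a kernel estimate *specific* if it is built with knowledge of the kernel or the bandwidth, and *open* if it serves for all reasonable choices. For $d=1$ and this kernel, they obtain linear storage and logarithmic time without knowing the bandwidth. For $d>1$ they sketch a specific structure with linear storage and evaluation time about $(nh^d)^{1-1/d}$. We ask how much storage it takes to go faster, and how much of it is due to not knowing the bandwidth. There are three cases.

*Case I (known bandwidth):* $A=I$.

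*Case II (unknown scalar):* $A=\alpha I$, with $1\le\alpha\le4$.

*Case III (unknown matrix):* $A$ is symmetric, with eigenvalues in $[1,4]$.

The last two arise when the bandwidth is still being selected or varies with $x$. A *query* is a pair $z=(x,A)$. We write $\bar T_s$ for the expected setup time and $T_e(z)$ for the time of one evaluation. Arithmetic, comparisons, square roots, and truncation to integers of $O(\log n)$ bits have unit cost.

Our standing assumptions are as follows. The dimension $d\ge2$ is fixed. The data are i.i.d. with a bounded density $f$ of bounded support, and $f$ is bounded away from zero on some cube. Furthermore, $n$ is large, $h\to0$, and

$$N=nh^d\ge(\log n)^{2d}.$$

Constants $c,C>0$ and those in $O(\cdot)$ depend on $d$ and $f$ only.

The answer depends on the number $\beta_j$ of parameters of the query that first become visible in the $j$th derivatives of the boundary of the window. Put $\beta=\sum_j\beta_j$.

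| Case | $\beta_0$ | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\beta_4$ | $\beta$ |
|---|---|---|---|---|---|---|
| I | 1 | $d-1$ | 0 | 0 | 0 | $d$ |
| II | 1 | $d-1$ | 1 | 0 | 0 | $d+1$ |
| III | 1 | $d-1$ | $d(d-1)/2$ | $d-1$ | 1 | $d(d+3)/2$ |

For $1\le t\le N^{1-1/d}$, define

$$\Lambda_j=\frac{N}{t^{1+j/(d-1)}},\qquad \Phi(t)=\prod_{j=1}^4\max(1,\Lambda_j)^{\beta_j}.$$

In Section II we obtain expected time $O(t)$ with expected storage and setup time $O(n\Phi(t))$. In Section III we show that storage $n\Phi(t)$ is necessary, up to logarithmic factors, if the data in each window are to be split into stored convex groups. The groups may depend on the data in any way. The proofs are in the Appendix.

The closest earlier results concern range searching in the semigroup model, where stored sums may be added but not subtracted. Chazelle [9] treated simplices, and Brönnimann, Chazelle, and Pach [8] gave lower bounds for halfspaces and balls. For halfspaces and $m$ stored sums, Arya, Mount, and Xia [5] reached the optimal time bound $n/m^{1/d}$, up to logarithms, under the convexity assumption that we use. Our Case I has the same exponents, and we follow these papers in counting the points near the boundary of a random query.

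For curved ranges, Afshani and Cheng [1] showed that reporting the points in a planar annulus on a pointer machine needs storage about $n^3/t^5$. In [2] they determined the storage exponent for very fast reporting with general polynomial inequalities in higher dimensions. They also matched planar lower bounds for random points by approximating the boundary locally, and Section II carries that idea to $R^d$. We know of no earlier matching bounds along the whole storage-time curve for solid balls of variable radius, for ellipsoids, or for curved shells with $d\ge3$.

For arbitrary data, the usual combination of a linear-storage structure [4] with a fast one [3] uses storage about $n\Lambda_1^{\beta-1}$ in our notation (see [14] for disks of fixed radius). In Cases II and III, our bound for random data is smaller by a power of $N$ whenever $t=N^a$ with $0<a<1-1/d$. We do not consider approximate evaluation, or kernels with rectangular support on a mesh, for which see [13].

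## II. A Bucket Structure with Tables

From now on, lengths are measured in units of $h$. Define

$$P_z(y)=1-(y-x)^TA(y-x),\qquad B_z=\{P_z>0\},\qquad S_z(\delta)=\{0<P_z\le\delta\}.$$

We call $B_z$ the *window* and $S_z(\delta)$ its *rim*. The *moments* of a group of data are the sums of $1$, $X_i$, and $X_iX_i^T$ over the group. They give the sum of $P_z$ over the group in constant time.

Let $w$ and $\delta$ be the largest powers of two not exceeding $w_0t^{-1/(d-1)}$ and $w_0t/N$, respectively, where $w_0$ is a small constant. Since $t\le N^{1-1/d}$, we have $\delta\le w$.

### A. The Buckets

Cover the support by an array of $O(n/N)$ unit cubes, and subdivide these dyadically down to *buckets* of side $w$. All cubes are half-open. Store the moments of each cube at each level.

An evaluation starts from the $O(1)$ unit cubes near $x$. For a cube with center $p$ and side $a$, let $R=((p-x)^TA(p-x))^{1/2}$.

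1) If $R\le1-2\sqrt d\,a$, the cube lies in the window, and we use its moments.

2) If $R\ge1+2\sqrt d\,a$, the cube misses the window, and we discard it.

3) Otherwise we visit its children or, if it is a bucket, declare it a *boundary bucket*.

### B. Local Coordinates

Put the origin at the center of a boundary bucket. There $P_z=O(w)$ and $\|\nabla P_z\|\ge1$. Choose one of the $2d$ signed coordinate directions, say $v$, with $\partial P_z/\partial v\ge1/\sqrt d$, and let $u\in R^{d-1}$ collect the other coordinates.

For small $w_0$, the function $P_z(0,v)$ has a root $\theta_0=O(w)$ at which its derivative $\gamma$ lies in $[1/(2\sqrt d),4]$. Expansion about this point gives $P_z=\gamma F_\theta$, where

$$F_\theta=\eta-\left(u^T\theta_2u+\eta\,\theta_3\cdot u+\theta_4\eta^2\right),\qquad \eta=v-\theta_0-\theta_1\cdot u. \tag{1}$$

Here $\theta_2$ is a symmetric matrix and $\eta$ is the height above the tangent plane. All coefficients are bounded, and the form in parentheses is uniformly positive definite in $(u,\eta)$. On the boundary of the window, within the bucket, $u=O(w)$ and $\eta=O(w^2)$. Thus $\theta_j$ acts through a term of size $w^j$.

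In Case III the *key* of the query is $(\theta_0,\dots,\theta_4)$, and the coordinates of $\theta_j$ are said to have order $j$. When $A=\alpha I$, we have

$$\theta_4=\tfrac12\sqrt{\alpha(1+\|\theta_1\|^2)},\qquad\theta_3=2\theta_4\theta_1,\qquad\theta_2=\theta_4(I+\theta_1\theta_1^T). \tag{2}$$

The key is then $(\theta_0,\theta_1)$ in Case I and $(\theta_0,\theta_1,\alpha)$ in Case II, with $\alpha$ of order 2. The remaining coefficients are defined by (2).

In each case the key has $\beta_j$ coordinates of order $j$. For an integer constant $M$, it lies in the box in which $|\theta_0|\le Mw$, $1\le\alpha\le4$, and all other coordinates have absolute value at most $M$.

### C. The Tables

To *round* a key at a dyadic precision $\delta'\le w$, round each coordinate of order $j$ down to a multiple of $\min(\epsilon,\delta'/w^j)$. Here $\epsilon$ is a constant power of two, so small that rounding the key of a query leaves the form in (1) positive definite. We take $w_0\le\epsilon$.

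**Property 2.1.** *There is a constant $C_1$ such that, for $w_0$ small enough, the following holds. If $F$ belongs to any key in the box and $\tilde F$ to its rounding at precision $\delta'$, then throughout the bucket*

$$|F-\tilde F|\le C_1\delta'+\tfrac14|\tilde F|,\qquad \partial\tilde F/\partial v\ge\tfrac12 .$$

*In particular, if $|\tilde F|>4C_1\delta'$, then $F$ has the sign of $\tilde F$ and $|F|>2C_1\delta'$.*

The table of a bucket at precision $\delta'$ has an entry for each direction $v$ and each rounded key. The entry holds

1) the moments of the data in the bucket with $\tilde F>4C_1\delta'$;

2) a list of the data in the bucket with $|\tilde F|\le4C_1\delta'$.

To process a boundary bucket, round the key at precision $\delta$, use the moments in its entry, and treat the listed points one at a time. By Property 2.1 the result is exact.

### D. Setup by Refinement

At precision $w$ a table has $O(1)$ entries, which we fill by scanning the bucket. We then halve the precision repeatedly until it equals $\delta$.

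To fill an entry at precision $\delta'/2$, round its key at precision $\delta'$ to find a parent entry. Copy the parent's moments and reclassify the points on the parent's list. By the last sentence of Property 2.1, no other point changes its status.

**Theorem 2.1.** *Under the standing assumptions, in each of the three cases and for $1\le t\le N^{1-1/d}$, this structure evaluates $f_n$ exactly. Moreover:*

*a) The expected storage and $\bar T_s$ are $O(n\Phi(t))$.*

*b) $\sup_zE\,T_e(z)=O(t)$ and $E\sup_zT_e(z)=O(t+\log n)$.*

*c) The groups whose moments are used in one evaluation are cut out by disjoint convex sets, on which $P_z\ge ct/N$.*

With moments of higher order, the same tables serve every kernel that is a polynomial of bounded degree on the unit ball and vanishes outside it.

## III. Lower Bounds

### A. Partition Structures

A *partition structure* is a family of $m$ subsets of the data, called *groups*. It answers a query by partitioning the data in $B_z$ into groups and single points. It has *overlap* $\kappa\in[1,\infty]$ if we require that no data point lie in the convex hulls of more than $\kappa$ of the groups used for one query.

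Let $\tau(z)$ be the least possible number of parts. Let $\bar\tau$ be its mean, given the data, when $x$ is distributed as a new observation and $A$ is independent and uniform on its range. We charge nothing for choosing the groups or for finding the partition.

A group is *convex* if it contains every data point in its convex hull, as in [5]. Partitions into convex groups have overlap 1, and so does the structure of Section II. The choice $\kappa=\infty$ puts no restriction on the groups.

**Theorem 3.1.** *Under the standing assumptions, the following holds with probability at least $1-1/n$. In each of the three cases, for all $1\le t\le N^{1-1/d}$ and all $\kappa$, every partition structure with overlap $\kappa$ and $\bar\tau\le t$ has*

$$m\ \ge\ \frac{c\,n\,\Phi(t)}{\min(\kappa,t)^{\beta}\,(\log n)^{2\beta+2}} .$$

Theorem 2.1 is therefore optimal up to logarithmic factors when $\kappa$ is at most a power of $\log n$. It is also optimal in this sense among all partition structures when $t$ is at most a power of $\log n$.

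The proof uses a rim containing a large multiple of $t\log n$ points, so that most of them must be handled in groups. We show that a typical group exposes only a small subset of its points to the rims of the queries that make good use of it. We then show that few rims can contain a large fraction of any given set of data. The numbers $\beta_j$ enter at this second step.

### B. Kernels with a Thin Rim

The restriction on overlap disappears if the rim must be handled separately. This happens for the tapered kernel proportional to $\min(1,(1-\|x\|^2)_+/\delta)$, which is one polynomial on the rim and another inside it.

**Theorem 3.2.** *Under the standing assumptions, there is a constant $C_*$ such that the following holds with probability at least $1-1/n$, in each of the three cases. Let $1\le t\le N^{1-1/d}$ and $\delta=C_*t(\log n)/N$. Suppose that the data in $S_z(\delta)$ can be partitioned into single points and groups from a family of $m$ arbitrary groups, with at most $t$ parts on average over $z$. Then*

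$$m\ge c\,n\,\Phi(t)/(\log n)^\beta .$$

By Theorem 2.1c), our structure with parameter $Ct\log n$ reads every point of this rim individually, provided that $Ct\log n\le N^{1-1/d}$. It then evaluates the tapered kernel in expected time $O(t\log n)$ with expected storage $O(n\Phi(t))$.

*Important Remark:* Neither lower bound covers methods that subtract one group from another. For the Epanechnikov kernel with unrestricted groups, we have not closed the gap of $t^\beta$ between Theorems 2.1 and 3.1.

## IV. Open Versus Specific Structures

### A. Summary of Complexities

The factor $\Lambda_j$ exceeds one exactly when $t<t_j$, where

$$t_j=N^{(d-1)/(d-1+j)} .$$

The time $t_1$ found in [10] is thus the first of a sequence of thresholds. Below $t_1$ the tables must resolve the slope of the boundary, and below $t_2$ its curvature.

In Case I, $\Phi=N^{d-1}/t^d$ throughout. In Case II the same formula holds down to $t_2$, after which $\Phi=N^d/t^{(d^2+1)/(d-1)}$. Case III changes exponent at $t_2$, $t_3$, and $t_4$. For $d=2$, the storage per data point is as follows.

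| Range of $t$ | Case I | Case II | Case III |
|---|---|---|---|
| $N^{1/3}$ to $N^{1/2}$ | $N/t^2$ | $N/t^2$ | $N/t^2$ |
| $N^{1/4}$ to $N^{1/3}$ | $N/t^2$ | $N^2/t^5$ | $N^2/t^5$ |
| $N^{1/5}$ to $N^{1/4}$ | $N/t^2$ | $N^2/t^5$ | $N^3/t^9$ |
| $1$ to $N^{1/5}$ | $N/t^2$ | $N^2/t^5$ | $N^4/t^{14}$ |

### B. Total Time

The comparison in [10] is based on the cost of one setup and $l$ evaluations. We charge a partition structure $n+m+l(1+\bar\tau)$ for this task.

**Corollary 4.1.** *Under the standing assumptions, let $W$ be the minimum of $n\Phi(t)+lt$ over $1\le t\le N^{1-1/d}$. Expected total time $O(W)$ is attainable for queries independent of the data. With probability at least $1-1/n$, every partition structure with overlap 1 costs at least $cW/(\log n)^{2\beta+2}$. Furthermore:*

*a) If $l\le n$, then $W$ has the same order in all three cases.*

*b) If $n\le l\le nN^{d-1}$, then $W$ is larger in Case II than in Case I by a factor of order $(l/n)^{1/(d(d+1))}$.*

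Within this class, and apart from logarithms, a specific structure is faster only when there are more evaluations than data points.

## Appendix with Proofs

Write $\lambda=\log n$, and let $\nu(S)$ be the number of data in $S$. Let $\Omega$ be the cube, in units of $h$, on which the density is bounded below. Then $E\nu(S)\le CN\operatorname{vol}S$ for all $S$, and $E\nu(S)\ge cN\operatorname{vol}S$ for $S\subseteq\Omega$. Also, $\operatorname{vol}S_z(\delta)\le C\delta$ for all $\delta>0$, and $\operatorname{vol}S_z(\delta)\ge c\delta$ for $\delta\le1$.

Let $\mathcal S_J$ be the class of sets $S'\setminus S''$, where each of $S',S''$ is the solution set of at most $J$ polynomial inequalities of degree at most two.

**Lemma A.1.** *With probability at least $1-1/n$, no $d+1$ data lie on a hyperplane, and for all $J\ge1$ and $S\in\mathcal S_J$,*

$$\nu(S)\le C(N\operatorname{vol}S+J\lambda), \tag{3}$$

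$$N\operatorname{vol}S\le C(\nu(S)+J\lambda)\quad\text{if }S\subseteq\Omega. \tag{4}$$

*Proof:* Let $\mu$ and $\mu_n$ be the true and empirical measures. Suppose that a class cuts at most $\Gamma$ subsets from any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis [7, Theorem 5.1] state that each of

$$\sup_S\frac{\mu(S)-\mu_n(S)}{\sqrt{\mu(S)}},\qquad \sup_S\frac{\mu_n(S)-\mu(S)}{\sqrt{\mu_n(S)}}$$

exceeds $\varepsilon$ with probability at most $4\Gamma e^{-n\varepsilon^2/4}$. Outside these events, $\mu\le2\mu_n+\varepsilon^2$ and $\mu_n\le2\mu+\varepsilon^2$ on the class.

A quadratic inequality is a halfspace in a space of fixed dimension, so $\Gamma\le(2n)^{CJ}$ for $\mathcal S_J$. Take $n\varepsilon^2$ to be a large multiple of $J\lambda$ and sum over $J$. General position holds almost surely. ∎

### Proof of Property 2.1

Let $\Delta_j$ be the size of the change in $\theta_j$. Then $\Delta_j\le C\min(1,\delta'/w^j)$ for every $j$. In Cases I and II this uses the fact that (2) is Lipschitz on the box.

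On the bucket, $u$, $\eta$, and $\tilde\eta$ are $O(w)$, and $\eta-\tilde\eta=O(\delta')$. By (1), $\tilde F=\tilde\eta(1+O(w))+O(w^2)$. Hence $\tilde F=O(w)$ and $|\tilde\eta|\le2|\tilde F|+O(w^2)$. It follows that

$$\begin{aligned}|F-\tilde F|&\le C\left(\delta'+\Delta_2w^2+\Delta_3w|\tilde\eta|+\Delta_4\tilde\eta^2\right)\\&\le C\left(\delta'+\Delta_3w^3+\Delta_4w^4+w|\tilde F|+\tilde F^2\right)\le C_1\delta'+Cw|\tilde F|.\end{aligned}$$

Also, $\partial\tilde F/\partial v=1+O(w)$. Now take $w_0$ small. ∎

### Proof of Theorem 2.1

*Proof of a):* There are $O((n/N)w^{-d})=O(n)$ cubes, and their moments are computed from the bottom up in time $O(n)$. Put

$$D=(w/\delta)^d\prod_{j=2}^4\max(1,w^j/\delta)^{\beta_j}.$$

At precision $\delta'=2^i\delta\le w$, a table has $O(2^{-id}D)$ entries. Since $\partial\tilde F/\partial v\ge1/2$, each list comes from a region of volume $O(w^{d-1}\delta')$. Its expected length is $O(2^i)$, because $Nw^{d-1}\delta=O(1)$. The same bound holds for the parent's list and, at the first level, for the whole bucket.

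The expected time and storage per bucket are thus $O(D\sum_i2^{i(1-d)})=O(D)$. Since $w^j/\delta$ has the order of $\Lambda_j$, we obtain $(n/N)w^{-d}D=O(n\Phi)$.

*Proof of b):* The undecided cubes of side $a$ lie in a shell of volume $O(a)$, so there are $O(a^{1-d})$ of them. Summing over the levels gives $O(w^{1-d})=O(t)$ visits.

By Property 2.1, every listed point that is read has $|P_z|\le C\delta$. This region has volume $O(\delta)$ and contains $O(t)$ points on average. By (3), with probability at least $1-1/n$ it contains $O(t+\lambda)$ points for every $z$. Otherwise it contains at most $n$.

*Proof of c):* On an accepted cube of side $a$, we have $P_z\ge\sqrt d\,a\ge\delta$. In a boundary bucket $\tilde F$ is concave, so the part where $\tilde F>4C_1\delta$ is convex. On that part $P_z>2\gamma C_1\delta$. ∎

### Three Lemmas for the Lower Bounds

For the rest of the Appendix we work on the event of Lemma A.1. Fix $q\in\{1,2,3,4\}$ and put

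$$r=\sum_{j=0}^q\beta_j,\qquad s=\frac1{d-1}\sum_{j=1}^qj\beta_j\ \ge1 .$$

Let $V$ consist of the restrictions to the unit sphere of the linear forms in Case I, of the affine functions in Case II, and of the polynomials of degree at most two in Case III. In each case $\dim V=\beta$.

The next two lemmas adapt Gressman's determinant method for nonconcentration inequalities [11], [12] to a random sample. We also use the Yomdin–Gromov lemma (see [6]) in the following form.

*A semialgebraic set of dimension $k$ in $[-1,1]^p$ is the union of the images of at most $C$ maps of class $C^4$ on $(0,1)^k$, whose partial derivatives up to order four are bounded by $C$. The constant depends on $p$ and on the number and degrees of the defining polynomials, but not on their coefficients.*

**Lemma A.2.** *Let $g_1,\dots,g_\beta$ be a basis of $V$ in which every $g\in V$ has coefficients at most $C\sup|g|$ in absolute value. Let $\sigma_1\ge\dots\ge\sigma_\beta\ge0$, and let $\Sigma$ be the part of the sphere where $|g_i|\le\sigma_i$ for all $i$. Then*

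$$\sigma_1\cdots\sigma_r\ge c\,(\operatorname{area}\Sigma)^s .$$

*Proof:* We may assume that the area is positive and, by a passage to the limit, that $\sigma_\beta>0$. Apply the Yomdin–Gromov lemma to

$$\{(\omega,\ g_1(\omega)/\sigma_1,\dots,g_\beta(\omega)/\sigma_\beta):\omega\in\Sigma\}.$$

This covers $\Sigma$ by $O(1)$ maps $\varphi:(0,1)^{d-1}\to\Sigma$ such that $g_i\circ\varphi$ and its derivatives up to order four are $O(\sigma_i)$. By the area formula, one of these maps has Jacobian $\Delta\ge c\operatorname{area}\Sigma$ at some point.

Choose orthonormal coordinates $\xi$ centered at that point so that $\partial\varphi/\partial\xi_i=\rho_ie_i$ there. Here the $e_i$ are orthonormal tangent vectors and $\rho_1\ge\dots\ge\rho_{d-1}>0$. Thus $\prod\rho_i=\Delta$ and $\rho_1\ge\Delta^{1/(d-1)}$.

On the sphere, put $u_0=\omega\cdot\varphi(0)$, $u_i=\omega\cdot e_i$, and $\zeta=1-u_0$. After composition with $\varphi$,

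$$u_i=\rho_i\xi_i+O(\|\xi\|^2),\qquad \zeta=\tfrac12\sum_i\rho_i^2\xi_i^2+O(\|\xi\|^3).$$

Pair elements of $V$ with monomials as follows, using orders up to $q$. The indexes run from 1 to $d-1$.

| Order | Cases | Functions | Monomials | Product of the paired Taylor coefficients |
|---|---|---|---|---|
| 0 | all | $u_0$ | $1$ | $1$ |
| 1 | all | $u_i$ | $\xi_i$ | $\Delta$ |
| 2 | II | $\zeta$ | $\xi_1^2$ | $\rho_1^2/2$ |
| 2 | III | $u_iu_{i'}$, $i\le i'$ | $\xi_i\xi_{i'}$ | $\Delta^d$ |
| 3 | III | $u_i\zeta$ | $\xi_i\xi_1^2$ | $\Delta(\rho_1^2/2)^{d-1}$ |
| 4 | III | $\zeta^2$ | $\xi_1^4$ | $\rho_1^4/4$ |

Form the $r\times r$ matrix of the Taylor coefficients of these monomials in these functions. A function of order $j$ has no terms of lower degree, so the matrix is block triangular. Each diagonal block is itself diagonal, and the block of order $j$ has determinant at least $c\Delta^{j\beta_j/(d-1)}$. The full determinant is therefore at least $c\Delta^s$.

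The listed functions have bounded coefficients in the basis $g_i$. The matrix is thus the product of a bounded $r\times\beta$ matrix and a $\beta\times r$ matrix whose $i$th row is $O(\sigma_i)$. By the Cauchy–Binet formula, its determinant is $O(\sigma_1\cdots\sigma_r)$. ∎

Regard a query as a point of $R^\beta$, and write $\operatorname{meas}$ for Lebesgue measure on queries.

**Lemma A.3.** *There is a constant $C_2$ such that for every set $L$ of data, every $0<\delta\le1/2$, and every $k\ge C_2\lambda$,*

$$\operatorname{meas}\{z:|L\cap S_z(\delta)|\ge k\}\le C\left(\frac{|L|}{k}\right)^r\delta^r\left(\frac{N\delta}{k}\right)^s .$$

*Proof:* Let $v_z(p)\in R^\beta$ be the gradient of $P_z(p)$ with respect to $z$. Fix a query for which $H=L\cap S_z(\delta)$ has at least $k$ points. We first prove that

$$\sum_{p_1,\dots,p_r\in H}\|v_z(p_1)\wedge\dots\wedge v_z(p_r)\|\ge c\,k^r\left(\frac{k}{N\delta}\right)^s. \tag{5}$$

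Consider the symmetric convex set

$$Z=\Big\{|H|^{-1}\sum_{p\in H}\varepsilon(p)v_z(p):\ |\varepsilon(p)|\le1\Big\}.$$

By John's theorem, $Z$ contains a possibly degenerate centered ellipsoid whose dilation by $\sqrt\beta$ contains $Z$. Let its semiaxes be $\sigma_1\ge\dots\ge\sigma_\beta$, in orthonormal directions $a_i$. Since $\sigma_ia_i\in Z$, multilinearity shows that the left side of (5) is at least $|H|^r\sigma_1\cdots\sigma_r$.

The average of $|a_i\cdot v_z(p)|$ over $H$ is the support function of $Z$ at $a_i$, so it is at most $\sqrt\beta\sigma_i$. By Markov's inequality, at least half of $H$ lies in

$$S=\{p\in S_z(\delta):\ |a_i\cdot v_z(p)|\le2\beta^{3/2}\sigma_i\text{ for all }i\}.$$

This set is defined by $O(1)$ inequalities of degree at most two. For $C_2$ large, (3) gives $\operatorname{vol}S\ge ck/N$.

Write $p=x+\sqrt{1-b}\,A^{-1/2}\omega$, where $b=P_z(p)$ and $\|\omega\|=1$. By Fubini's theorem there is a $b\in(0,\delta]$ for which the set of $\omega$ with $p\in S$ has area at least $ck/(N\delta)$.

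For a direction $a=(\dot x,\dot A)$ in query space,

$$a\cdot v_z(p)=2\dot x^TA(p-x)-(p-x)^T\dot A(p-x).$$

Viewed as a function of $\omega$, the right side defines an isomorphism from $R^\beta$ onto $V$. Its inverse is bounded uniformly in $A$ and in $b\le1/2$. Lemma A.2, applied to the images of the $a_i$, gives $\sigma_1\cdots\sigma_r\ge c(k/(N\delta))^s$. This proves (5).

Next, for any fixed $p_1,\dots,p_r$,

$$\int_{\{z:\ p_1,\dots,p_r\in S_z(\delta)\}}\|v_z(p_1)\wedge\dots\wedge v_z(p_r)\|\,dz\le C\delta^r. \tag{6}$$

To see this, bound the integrand by the sum of the absolute $r\times r$ minors of the Jacobian matrix of $z\mapsto(P_z(p_i))_{i\le r}$. For each minor, fix the other $\beta-r$ coordinates of $z$. These range over a set of bounded diameter, since $\|x-p_1\|\le1$.

What remains is a polynomial map of degree at most three from $R^r$ to itself. By Bézout's theorem, each value has at most $3^r$ nonsingular preimages. The area formula then bounds the integral of the minor by $3^r\delta^r$, which gives (6).

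Integrate (5) over $z$, and compare the result with the sum of (6) over $L^r$. ∎

A convex group can have many more points near the boundary of its hull than the volume of that layer would suggest. The next lemma shows that most of them can be ignored.

**Lemma A.4.** *There is a constant $C_3$ with the following property. Let $G\subseteq\Omega$ be a convex group with mean $\bar p$. Let $k\ge C_3\lambda$, and let $y=2^i\delta$ for an integer $i\ge0$. Let $U$ be a nonempty set of queries $z$ such that $G\subseteq B_z$, $|G\cap S_z(\delta)|\ge k$, and, if $y>\delta$, $P_z(\bar p)\ge y$. Then some $L\subseteq G$ satisfies*

$$|L|\le C|G|\delta/y,\qquad |L\cap S_z(\delta)|\ge k/2\quad\text{for all }z\in U .$$

*Proof:* If $y=\delta$, take $L=G$. Suppose that $y\ge2\delta$.

Let $T_0$ be a simplex of largest volume with vertices in $G$. By maximality, the points of $G$ have barycentric coordinates in $[-1,1]$ with respect to $T_0$. They therefore lie in a simplex $T$ of volume $(d+2)^d\operatorname{vol}T_0$. Convexity of $G$ gives $\nu(T_0)\le|G|$. By (4) and $|G|\ge k$,

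$$N\operatorname{vol}T\le C|G|. \tag{7}$$

Start with $L$ empty. As long as some $z\in U$ has more than $k/2$ points of $G\cap S_z(\delta)$ outside $L$, add these points to $L$. Let $z_1,\dots,z_J$ be the queries chosen. At the end, $|L|\ge Jk/2$ and the second assertion holds.

The set $Q=T\cap B_{z_1}\cap\dots\cap B_{z_J}$ is convex and contains $G$. Moreover, $L$ lies in

$$S=Q\setminus\{p:P_{z_j}(p)>\delta\text{ for all }j\}.$$

By concavity, every $P_{z_j}$ exceeds $\delta$ on the subset $(1-\delta/y)Q+(\delta/y)\bar p$ of $Q$. Hence $\operatorname{vol}S\le d(\delta/y)\operatorname{vol}T$. Since $S\in\mathcal S_{J+d+1}$, (3) and (7) give

$$|L|\le C|G|\delta/y+CJ\lambda\le C|G|\delta/y+2C|L|\lambda/k .$$

For $C_3$ large, the last term is at most $|L|/2$. ∎

### Proof of Theorem 3.1

*Step 1: The queries.* Let $\mathcal Z$ be the set of queries whose center lies in the cube concentric with $\Omega$ and of half its side. For small $h$ their windows lie in $\Omega$, and $\operatorname{meas}\mathcal Z\ge cn/N$.

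The lower bound on $f$ shows that the Lebesgue average of $\tau$ over $\mathcal Z$ is $O(t)$. Thus $\tau\le C_0t$ on a set $\mathcal Z'$ of at least half the measure. Fix an optimal partition for each query, depending only on the set of data in its window. All sets of queries below are then measurable.

Replace each group by the set of all data in its convex hull. For $z\in\mathcal Z'$, the parts still lie in $B_z$ and cover its data. Each point belongs to at most $\kappa'=\min(\kappa,C_0t)$ of the groups used.

Set $k_0=\max(2C_2,C_3,2)\lambda$ and $\delta=C_*t\lambda/N$. By (4), there is a constant $c_0>0$ such that, for all sufficiently large $C_*$,

$$\nu(S_z(\delta))\ge c_0N\delta\quad(z\in\mathcal Z),\qquad C_0tk_0\le c_0N\delta/4. \tag{8}$$

Fix such a $C_*$. Since $\delta\le C_*\lambda N^{-1/d}\le C_*/\lambda$, we have $\delta\le1/2$ for large $n$.

*Step 2: The groups that matter.* For a group $G$ used by $z\in\mathcal Z'$, put $e(G,z)=|G\cap S_z(\delta)|$. Let $y(G,z)$ be the largest number $2^i\delta$ not exceeding $\max(\delta,P_z(\bar p))$, where $\bar p$ is the mean of $G$. There are $O(\lambda)$ possible values.

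By concavity, the average of $P_z$ over $G$ is at most $P_z(\bar p)<2y(G,z)$. At least half of $G$ therefore lies in $S_z(4y(G,z))$. By (3) and the bound on overlap, the groups with $y(G,z)=y$ have total size at most $C\kappa'Ny$. Consequently,

$$\sum_{G\text{ used by }z}\frac{|G|\,\delta}{y(G,z)}\le C\kappa'\lambda N\delta. \tag{9}$$

Call the pair $(G,z)$ *tight* if

$$e(G,z)\ge k_0\qquad\text{and}\qquad \frac{|G|\,\delta}{y(G,z)}\le C_4\kappa'\lambda\,e(G,z).$$

By (8), the single points and the groups that fail the first condition cover at most $c_0N\delta/4$ points of the rim. By (9), the same is true of the groups that fail the second, if $C_4$ is large. Hence

$$\sum_{G:\ (G,z)\text{ tight}}e(G,z)\ge c_0N\delta/2\qquad(z\in\mathcal Z'). \tag{10}$$

*Step 3: The contribution of one group.* Fix $G$, a value $y$, and $k=2^ik_0\le n$. Let $U$ be the set of $z\in\mathcal Z'$ for which $(G,z)$ is tight, $y(G,z)=y$, and $k\le e(G,z)<2k$.

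If $U$ is nonempty, Lemma A.4 and tightness give a set $L$ with $|L|\le C\kappa'\lambda k$ that has at least $k/2$ points in the rim of every $z\in U$. By Lemma A.3,

$$\int_Ue(G,z)\,dz\le Ck(\kappa'\lambda\delta)^r\left(\frac{N\delta}{k}\right)^s\le C(\kappa'\lambda\delta)^r\,N\delta\;t^{s-1}.$$

The last step uses $s\ge1$ and $N\delta/k\le Ct$.

*Step 4: Summation.* Sum this bound over the $m$ groups and the $O(\lambda^2)$ pairs $(y,k)$, and compare with the integral of (10). We obtain

$$n/N\le Cm\lambda^2(\kappa'\lambda\delta)^rt^{s-1}.$$

Substituting the value of $\delta$ gives

$$m\ge\frac{c\,n\,(N/t)^{r-1}t^{-s}}{(\kappa')^r\lambda^{2r+2}}=\frac{c\,n}{(\kappa')^r\lambda^{2r+2}}\prod_{j=1}^q\Lambda_j^{\beta_j}.$$

The $\Lambda_j$ are nonincreasing in $j$, and $\Lambda_1\ge1$. Take $q$ to be the last index with $\Lambda_q\ge1$. The product is then $\Phi(t)$, and $r\le\beta$. ∎

### Proof of Theorem 3.2

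Define $\mathcal Z'$, $k_0$, and $C_*$ as in Step 1, counting the parts in the partition of the rim. Do not enlarge the groups. By (8), groups with at least $k_0$ points cover at least $c_0N\delta/2$ points for each $z\in\mathcal Z'$.

A group $G$ can be used only if $G\subseteq S_z(\delta)$. For $|G|\ge k_0$, Lemma A.3 with $L=G$ and $k=|G|$ gives

$$|G|\operatorname{meas}\{z:G\subseteq S_z(\delta)\}\le C\delta^rN\delta\,t^{s-1}.$$

Thus $n/N\le Cm\delta^rt^{s-1}$, and we conclude as in Step 4. ∎

### Proof of Corollary 4.1

The upper bound is Theorem 2.1. If $\bar\tau\le t_1$, the lower bound follows from Theorem 3.1 with $t=\max(1,\bar\tau)$. Otherwise the cost is at least $n+lt_1\ge W$, since $\Phi(t_1)=1$.

Because $\Phi$ is nonincreasing, $W$ has the order of $lt$ at a solution of $n\Phi(t)=lt$. If $lt_1<n$, then $W$ has order $n$ in all cases. Otherwise, for $l\le nN^{d-1}$, the solution in Case I is

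$$t=t_2\,(n/l)^{1/(d+1)}.$$

For $l\le n$ this lies in $[t_2,t_1]$, where the three functions $\Phi$ agree. This proves a). For $n\le l\le nN^{d-1}$, the solution in Case II is

$$t=t_2\,(n/l)^{(d-1)/(d(d+1))}.$$

The ratio of the two solutions gives b). ∎
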